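\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\spn}{span}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large\bf An inexact golden ratio primal-dual linesearch with memory: one rejection per large singular value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
In this paper, we ask what the linesearch of the inexact golden ratio primal-dual algorithm can gain by remembering its rejected trials. We store two directions after each rejection and run the golden ratio steps on the resulting low-rank model of the coupling matrix $A$. During the entire run, the number of rejections at stepsizes up to $t$ is then at most the number of singular values of $A$ above $1/(2t)$. As a consequence, $\|A\|$ is replaced in the complexity bounds by a count of singular values $s_i$. For convex problems on unit balls, a gap of $\varepsilon$ is reached after $O(1+\#\{i:s_i>i\varepsilon\})$ products with $A$ and $A^*$, while the number of inexact proximal steps keeps its usual order. An accelerated bound holds when one component function is strongly convex. When both are, the convergence is superlinear for decaying spectra, with no smoothness assumption. The method is deterministic and needs no spectral information. For every prescribed sequence of bounds on the singular values, we prove lower bounds that match the three product counts up to absolute constants, apart from an additive $\log\log$ term in the second case. The first two lower bounds also hold for randomized methods.

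\section{Introduction}

Let $f$ and $g$ be proper closed convex functions on $X=\mathbb R^n$ and $Y=\mathbb R^m$, and let $A:X\to Y$ be linear, with singular values $s_1\ge s_2\ge\cdots$ extended by zeros. We consider the saddle point problem
\begin{equation}\label{P}
\min_{x\in X}\max_{y\in Y}\ L(x,y)=f(x)+\ip{Ax}{y}-g(y).
\end{equation}
The algorithm of Chambolle and Pock \cite{CP} solves \eqref{P} by proximal steps for $f$ and $g$ and products with $A$ and $A^*$. Chang and Yang \cite{CY} replaced its extrapolation by the convex combination of Malitsky \cite{M}. Following \cite{MP}, Chang, Yang and Zhang \cite{CYZ} added a linesearch, which gives
\begin{equation}\label{GR}
\begin{cases}
z^{k+1}=\frac{\phi-1}{\phi}x^k+\frac1\phi z^k,\\
x^{k+1}=\Prox_{\tau_kf}(z^{k+1}-\tau_kA^*y^k),\\
y^{k+1}=\Prox_{\beta\tau_{k+1}g}(y^k+\beta\tau_{k+1}Ax^{k+1}).
\end{cases}
\end{equation}
Here $\beta>0$, the parameter $\phi$ lies between $1$ and the golden ratio, and $\tau_{k+1}$ is reduced until
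\begin{equation}\label{oldtest}
\beta\tau_k\tau_{k+1}\|A^*(y^{k+1}-y^k)\|^2\le\eta^2\phi\|y^{k+1}-y^k\|^2
\end{equation}
for a fixed $\eta\in(0,1)$. Fang, Liu, Qiu and Chen \cite{FLQC} allowed matrix norms and type-2 errors \cite{RC} in both proximal steps, and studied the convex, the partially strongly convex and the completely strongly convex case. Stepsize rules without backtracking are given in \cite{STV}.

These rules remove the need to know $\|A\|$, but their worst-case bounds are still governed by it. If $Y=\mathbb R$, for instance, \eqref{oldtest} reads $\beta\tau_k\tau_{k+1}\|A\|^2\le\eta^2\phi$ whenever $y$ moves, although $A$ has rank one. Moreover, in the setting of \cite{FLQC} each rejected trial costs an inner solve. It produces a direction along which $A^*$ is large, and that direction is thrown away. This suggests the following question.
\begin{quote}
\emph{If the linesearch keeps the directions on which it fails, how often can it fail, and which quantity takes the place of $\|A\|$?}
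\end{quote}
Our answer is expressed by two indices of the spectrum,
\begin{equation}\label{index}
h(\theta)=\#\{i\ge1:\ s_i>i\theta\},\qquad
\hat h(\gamma,\varepsilon)=\#\{i\ge1:\ (1+\gamma/s_i)^i<1/\varepsilon\},
\end{equation}
where $\theta,\gamma>0$, $\varepsilon\in(0,1)$ and $\gamma/0=\infty$. Both sets are initial segments of the positive integers, so for every $r\ge0$,
\begin{equation}\label{outlier}
h(\theta)\le r+\frac{s_{r+1}}{\theta},\qquad
\hat h(\gamma,\varepsilon)\le r+\Big(1+\frac{s_{r+1}}{\gamma}\Big)\ln\frac1\varepsilon .
\end{equation}

For linear systems, bounds like \eqref{outlier} are a classical property of conjugate gradients \cite{AL}. They rest on polynomial approximation, which is not available for general $f$ and $g$. Learning a matrix from rejected trials appears in the quasi-Newton method of Jiang, Jin and Mokhtari \cite{JJM} for smooth strongly convex minimization. The work closest to ours is the ``smooth-until-proven-guilty'' mirror prox method of Karmarkar, O'Carroll and Sidford \cite{KOS}; see also \cite{KOS2}. When a step fails, it moves a component of $A$ into an explicit model, and we use the same idea. For Euclidean unit balls, a known convex-concave composite term and any $p\in[1,\infty)$, Theorem 1.5 of \cite{KOS} reaches gap $\varepsilon$ with
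\begin{equation}\label{schatten}
O\big((\|A\|_{S_p}/\varepsilon)^{p/(p+1)}\big)
\end{equation}
products, where $\|\cdot\|_{S_p}$ is the Schatten norm. The model subproblems are solved exactly there, and their cost is not counted. One could also compute a low-rank approximation of $A$ in advance, but the standard guarantees for doing so are probabilistic and carry a factor $\log n$ \cite{MM}.

Lower bounds in terms of $\|A\|$ are given in \cite{N,OX,ZHZ}. For randomized methods, bounds that are tight up to logarithms are known in terms of the spectral norm \cite{BHSW} and the Frobenius norm \cite{LZXYF}. The sharp bounds of \cite{DEM} for linear systems use a dimension polynomially larger than the number of products, which a decaying spectrum need not allow.

Our contributions are as follows.
\begin{itemize}
\item We give a linesearch that stores a direction $v$ together with $A^*Av$ after each rejection. For all $t>0$ simultaneously, it rejects at most $\#\{i:s_i>1/(2t)\}$ trials with stepsize at most $t$, whatever the proximal errors are (Lemma \ref{count}).
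\item In the convex case, with radii $R_x$ and $R_y$, the method needs $O(1+h(\theta))$ products, where $\theta=\varepsilon/(R_xR_y)$, and $O(1+\|A\|/\theta)$ type-2 proximal steps (Theorem \ref{convex}). Since $h\cdot(h\theta)^p\le\sum_is_i^p$ for $h=h(\theta)$, one run attains \eqref{schatten} on problem \eqref{P} for all $p$. The gain can be arbitrarily large. If $s_1\ge s_2=\dots=s_n=1>\varepsilon$, then $h(\varepsilon)\le1+1/\varepsilon$, whereas the infimum of \eqref{schatten} over $p$ tends to $s_1/\varepsilon$ as $n\to\infty$.
\item If $f$ is $\gamma_f$-strongly convex, the number of products is $O(1+h(\sqrt{\gamma_f\varepsilon}/R_y))$ plus a $\log\log$ term (Theorem \ref{partial}). If $g$ is also $\gamma_g$-strongly convex, it is $O(1+\hat h(\sqrt{\gamma_f\gamma_g},\varepsilon))$ (Theorem \ref{complete}). For polynomially decaying singular values the latter is $O(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$, independently of the dimensions.
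\item For every sequence of upper bounds on the singular values, a constant fraction of each of these three indices is necessary (Theorems \ref{lower1} and \ref{lower2}).
\end{itemize}

Section \ref{sec:pre} fixes the notation. Section \ref{sec:alg} presents the method and treats the three cases in turn. Section \ref{sec:low} contains the lower bounds, and Section \ref{sec:con} states what remains open.

\section{Preliminaries}\label{sec:pre}

We assume that \eqref{P} has a saddle point $\bar w=(\bar x,\bar y)$, and that $f$ and $g$ are strongly convex with known moduli $\gamma_f,\gamma_g\ge0$; zero is allowed. Put $\Gamma=\operatorname{diag}(\gamma_fI,\gamma_gI)$, $\mathcal D=\dom f\times\dom g$ and $\|w\|_M^2=\ip{w}{Mw}$. For $u=(u_x,u_y)$ and $w=(x,y)\in\mathcal D$, let
\[
G(u,w)=L(u_x,y)-L(x,u_y).
\]
This function is closed and convex in $u$, and $G(u,\bar w)\ge0$. Given a starting point $w^0=(x^0,y^0)$ and positive radii $R_x\ge\|\bar x-x^0\|$, $R_y\ge\|\bar y-y^0\|$, define
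\[
\Gap(u)=\sup\{G(u,w):\ w\in\mathcal D,\ \|x-x^0\|\le R_x,\ \|y-y^0\|\le R_y\}.
\]
If the two balls contain the domains, this is the ordinary duality gap. We work with Euclidean norms. Fixed matrix norms $\|\cdot\|_S$ and $\|\cdot\|_T$ as in \cite{FLQC} are covered by a change of variables, which replaces $A$ by $T^{-1/2}AS^{-1/2}$.

\begin{definition}[\cite{RC,FLQC}]\label{type2}
Let $q$ be a quadratic function whose Hessian is a positive multiple of $I$, and let $\delta\ge0$. We write $x'\approx_2^\delta\argmin\{f+q\}$ if $-\nabla q(x')$ belongs to
\[
\partial_\delta f(x')=\{p:\ f(x)\ge f(x')+\ip{p}{x-x'}-\delta\ \text{ for all }x\}.
\]
Finding such an $x'$ is one \emph{type-2 proximal step} for $f$. The notation $y'\approx_2^\delta\argmax\{-g-q\}$ means $y'\approx_2^\delta\argmin\{g+q\}$.
\end{definition}

An approximate subgradient need not satisfy the strong convexity inequality with the full modulus, as a quadratic $f$ shows. Half of the modulus survives.

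\begin{lemma}\label{half}
If $p\in\partial_\delta f(x')$, then $f(x)\ge f(x')+\ip{p}{x-x'}+\frac{\gamma_f}{4}\|x-x'\|^2-2\delta$ for all $x$. The same holds for $g$ with $\gamma_g$.
\end{lemma}
\begin{proof}
Compare the two ends of
\[
f(x')+\tfrac12\ip{p}{x-x'}-\delta\le f\big(\tfrac{x+x'}2\big)\le\tfrac12f(x)+\tfrac12f(x')-\tfrac{\gamma_f}8\|x-x'\|^2.\qedhere
\]
\end{proof}

We also use the identities
\begin{align}
2\ip{a-b}{b-c}&=\|a-c\|^2-\|a-b\|^2-\|b-c\|^2,\label{id1}\\
\|ta+(1-t)b\|^2&=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2.\label{id2}
\end{align}

\section{Algorithm and convergence properties}\label{sec:alg}

The memory of the method is a subspace $Z_k\subset X$, stored as a basis together with its image under $A$. With $Q_k$ the orthogonal projection onto $Z_k$, we split
\[
A=B_k+E_k,\qquad B_k=AQ_k,\qquad E_k=A(I-Q_k).
\]
The matrix $B_k$ is known explicitly, so applying it or computing its norm needs no product with $A$. A trial linearizes $\ip{E_kx}{y}$ at the current point and performs a prescribed number of inexact golden ratio steps on the remaining problem, in the manner of sliding methods \cite{LO}. An accepted trial is followed by a correction of the type used by Tseng \cite{T}. The same algorithm serves all three cases.

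\begin{algo}[Inexact golden ratio linesearch with memory]\label{alg}\leavevmode
\begin{enumerate}
\item Choose $w^0=(x^0,y^0)$, $\phi\in(1,\frac{1+\sqrt5}2]$, $\tau_0,\alpha_0,\beta_0>0$ and tolerances $\delta_k\ge0$. Set $Z_0=\{0\}$ and $k=0$. Write $M_k=\operatorname{diag}(\alpha_kI,\beta_kI)$.

\item \emph{Trial.} Set
\[
a_k=\tau_k\sqrt{\alpha_k\beta_k},\quad
J=\max\Big\{1,\Big\lceil\frac{\tau_k\|B_k\|}{\sqrt{\phi-1}}\Big\rceil\Big\},\quad
\lambda=\frac{\phi\,a_k}{(\phi-1)J\alpha_k},\quad
\sigma=\frac{a_k}{J\beta_k},
\]
\begin{align*}
L_k(x,y)={}&f(x)+\ip{B_kx}{y}+\ip{E_kx^k}{y}+\ip{x}{E_k^*y^k}-g(y)\\
&+\frac{\alpha_k}{2a_k}\|x-x^k\|^2-\frac{\beta_k}{2a_k}\|y-y^k\|^2 .
\end{align*}
Start from $z_1=x^k$, $y_0=y^k$ and $x_0\approx_2^{\delta_k}\argmin_x\{L_k(x,y_0)+\frac{\phi}{2\lambda}\|x-z_1\|^2\}$. For $j=1,\dots,J$, compute
\begin{equation}\label{inner}
\begin{cases}
y_j\approx_2^{\delta_k}\argmax_y\{L_k(x_{j-1},y)-\frac1{2\sigma}\|y-y_{j-1}\|^2\},\\[2pt]
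x_j\approx_2^{\delta_k}\argmin_x\{L_k(x,y_j)+\frac1{2\lambda}\|x-z_j\|^2\},\\[2pt]
z_{j+1}=\frac{\phi-1}{\phi}x_j+\frac1\phi z_j .
\end{cases}
\end{equation}
Put
\[
u^k=\frac1J\sum_{j=1}^J(x_{j-1},y_j),\qquad
\hat u^k=\frac1J\sum_{j=1}^J(x_j,y_j),\qquad
\zeta^k=(z_{J+1},y_J),
\]
and let $\Delta^k=(\Delta_x,\Delta_y)=u^k-w^k$ and $e^k=(E_k^*\Delta_y,-E_k\Delta_x)$.

\item \emph{Test.} Check whether
\begin{equation}\label{test}
2\tau_k\|E_k\Delta_x\|\le\|\Delta_x\|\quad\text{and}\quad 2\tau_k\|E_k^*\Delta_y\|\le\|\Delta_y\|.
\end{equation}
\begin{enumerate}
\item If \eqref{test} holds, \emph{accept}: set $\tau_{k+1}=2\tau_k$, $Z_{k+1}=Z_k$, $M_{k+1}=M_k+\frac{a_k}4\Gamma$ and
\begin{equation}\label{update}
w^{k+1}=\tfrac12M_{k+1}^{-1}\big[(M_k+\tfrac{a_k}2\Gamma)\hat u^k+M_k\zeta^k-a_ke^k\big].
\end{equation}
\item Otherwise, \emph{reject}: let $v_k=(I-Q_k)\Delta_x$ if the first inequality fails, and $v_k=E_k^*\Delta_y$ if only the second fails. Set $\tau_{k+1}=\tau_k/2$, $w^{k+1}=w^k$, $M_{k+1}=M_k$ and
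\begin{equation}\label{memory}
Z_{k+1}=Z_k+\spn\{v_k,\ A^*Av_k\}.
\end{equation}
\end{enumerate}
\item Increase $k$ by one and go to Step 2.
\end{enumerate}
\end{algo}

Note that $k$ counts all trials, including the rejected ones. A trial uses at most seven products with $A$ or $A^*$, namely $Ax^k$, $A^*y^k$, $A\Delta_x$, $A^*\Delta_y$ and, after a rejection, $Av_k$, $A^*Av_k$, $AA^*Av_k$. It is therefore enough to count trials.

Let $\mathcal A_N$ be the set of accepted $k<N$, and put $S_N=\sum_{k\in\mathcal A_N}a_k$, so that $M_N=M_0+\frac{S_N}4\Gamma$. When $S_N>0$, define
\[
W^N=\frac1{S_N}\sum_{k\in\mathcal A_N}a_ku^k,\qquad
\bar\delta_N=\frac1{S_N}\sum_{k\in\mathcal A_N}a_k\delta_k\le\max_{k<N}\delta_k .
\]
We begin with three lemmas that hold in all cases. The first answers the first half of our question.

\begin{lemma}\label{count}
For every $t>0$, the total number of rejected trials with $\tau_k\le t$ is at most
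\[
\nu(t)=\#\{i:\ s_i>1/(2t)\}.
\]
\end{lemma}
\begin{proof}
Let trial $k$ be rejected. In both cases $v_k$ is nonzero and lies in the range of $I-Q_k$, so $v_k\perp Z_k$. We claim that
\begin{equation}\label{large}
2\tau_k\|Av_k\|>\|v_k\|.
\end{equation}
In the first case, $2\tau_k\|Av_k\|=2\tau_k\|E_k\Delta_x\|>\|\Delta_x\|\ge\|v_k\|$. In the second case,
\[
0<\|v_k\|^2=\ip{Av_k}{\Delta_y}\le\|Av_k\|\,\|\Delta_y\|<2\tau_k\|Av_k\|\,\|v_k\|.
\]
This proves \eqref{large}.

If $l>k$ is another rejected trial, then $v_l\perp Z_l$, and $Z_l$ contains both $v_k$ and $A^*Av_k$. Hence
\[
\ip{v_l}{v_k}=0\quad\text{and}\quad\ip{Av_l}{Av_k}=0 .
\]
Now take $r$ rejected trials with $\tau_k\le t$. Every nonzero combination $v=\sum c_kv_k$ of their vectors satisfies
\[
\|Av\|^2=\sum c_k^2\|Av_k\|^2>\frac1{4t^2}\sum c_k^2\|v_k\|^2=\frac{\|v\|^2}{4t^2}.
\]
These combinations form a subspace of dimension $r$. By the Courant--Fischer theorem, $s_r>1/(2t)$, that is, $r\le\nu(t)$.
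\end{proof}

\begin{remark}
The vector $A^*Av_k$ is essential to this argument, since a matrix of rank one can be large on every vector of an orthonormal basis.

The memory could also be placed in the dual matrix norm of \cite{FLQC}. For $T=I+cB_kB_k^*$, the test $c\|A^*\Delta_y\|^2\le\|\Delta_y\|_T^2$ is equivalent to $c\|E_k^*\Delta_y\|^2\le\|\Delta_y\|^2$. With the update \eqref{memory}, it fails at most $\#\{i:cs_i^2>1\}$ times by the same proof. However, distances would then be measured in $\|\cdot\|_T$, which brings $s_1$ back into the error bounds. This is why we put $B_k$ into the model instead.
\end{remark}

Call a trial \emph{$t$-long} if it is accepted and $\tau_k>t/2$. Let $P_N(t)$ be the number of $t$-long trials among the first $N$ trials.

\begin{lemma}\label{steps}
\begin{enumerate}
\item[(i)] For all $t>0$ and $N\ge0$, we have $N\le2P_N(t)+2\nu(t)+|\log_2(t/\tau_0)|+1$.
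\item[(ii)] Let $r\ge1$ be an integer, and put
\[
t_r=\min\{1/(2s_{r+1}),\,2^r\tau_0\},\qquad N_r=5r+1+\log_2\max\{1,2\tau_0s_{r+1}\}.
\]
Then $P_N(t_r)\ge r$ for all $N\ge N_r$.
\item[(iii)] If $\theta>0$, $h=h(\theta)$ and $t=1/(2(h+1)\theta)$, then $N\le2P_N(t)+3(h+1)+|\log_2(\tau_0\theta)|$.
\item[(iv)] The first $N$ trials use at most $3N+\frac{2\|A\|}{\sqrt{\phi-1}}\big(2\tau_0+3\sum_{k\in\mathcal A_N}\tau_k\big)$ proximal steps.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\tau_*$ be the number of the form $2^l\tau_0$, $l\in\mathbb Z$, that lies in $(t/2,t]$, and let $D_k=|\log_2(\tau_k/\tau_*)|$. The integer $D_k$ increases by one in an accepted trial with $\tau_k\ge\tau_*$ and in a rejected trial with $\tau_k\le\tau_*$. In every other trial it decreases by one. By Lemma \ref{count}, there are at most $P_N(t)+\nu(t)$ increases. Since $D_N\ge0$, the decreases outnumber the increases by at most $D_0\le|\log_2(t/\tau_0)|+1$.

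(ii) Apply (i) with $\nu(t_r)\le r$ and $|\log_2(t_r/\tau_0)|\le r+\log_2\max\{1,2\tau_0s_{r+1}\}$.

(iii) By \eqref{index}, $s_{h+1}\le(h+1)\theta=1/(2t)$, so $\nu(t)\le h$. Also $\log_2(2(h+1))\le h+1$. Now apply (i).

(iv) Trial $k$ uses $2J+1\le3+2\tau_k\|A\|/\sqrt{\phi-1}$ proximal steps. Summing the increments of $\tau_k$ gives
\begin{equation}\label{tausum}
0<\tau_N=\tau_0+\sum_{k\in\mathcal A_N}\tau_k-\frac12\sum_{k<N,\ k\notin\mathcal A_N}\tau_k ,
\end{equation}
and therefore $\sum_{k<N}\tau_k\le2\tau_0+3\sum_{k\in\mathcal A_N}\tau_k$.
\end{proof}

The next lemma shows that an accepted trial makes progress proportional to $\tau_k$, however large $\|B_k\|$ is.

\begin{lemma}\label{descent}
If trial $k$ is accepted, then for all $w\in\mathcal D$,
\begin{equation}\label{one}
a_kG(u^k,w)+\|w^{k+1}-w\|_{M_{k+1}}^2+\tfrac14\|\Delta^k\|_{M_k}^2\le\|w^k-w\|_{M_k}^2+6a_k\delta_k .
\end{equation}
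Consequently, if $S_N>0$,
\begin{equation}\label{sum}
S_NG(W^N,w)+\|w^N-w\|_{M_N}^2\le\|w^0-w\|_{M_0}^2+6S_N\bar\delta_N .
\end{equation}
\end{lemma}
\begin{proof}
We omit the index $k$, except in $w^k=(x^k,y^k)$ and $L_k$. Write $L_k(x,y)=F(x)+\ip{Bx}{y}-H(y)$, where
\[
F(x)=f(x)+\ip{x}{E^*y^k}+\frac{\alpha}{2a}\|x-x^k\|^2,\qquad
H(y)=g(y)-\ip{Ex^k}{y}+\frac{\beta}{2a}\|y-y^k\|^2 ,
\]
and put $\mu_F=\alpha/a+\gamma_f/2$ and $\mu_H=\beta/a+\gamma_g/2$.

\emph{Step 1: one golden ratio step.} This part follows the argument of \cite{CY,FLQC}. For $0\le j\le J$, let $p_j=\frac\phi\lambda(z_{j+1}-x_j)-B^*y_j$. For $j\ge1$ we have $\phi(z_{j+1}-x_j)=z_j-x_j$. Thus \eqref{inner} and the choice of $x_0$ give $p_j-\nabla(F-f)(x_j)\in\partial_\delta f(x_j)$ for all $0\le j\le J$, where $F-f$ denotes the quadratic part of $F$. We apply Lemma \ref{half} to $f$ and $g$ and expand the quadratic parts exactly. For $1\le j\le J$ this yields
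\begin{align*}
F(x_j)-F(x)+\tfrac{\mu_F}2\|x_j-x\|^2&\le\ip{\tfrac1\lambda(z_j-x_j)-B^*y_j}{x_j-x}+2\delta,\\
F(x_{j-1})-F(x_j)+\tfrac{\mu_F}2\|x_j-x_{j-1}\|^2&\le\ip{\tfrac\phi\lambda(z_j-x_{j-1})-B^*y_{j-1}}{x_{j-1}-x_j}+2\delta,\\
H(y_j)-H(y)+\tfrac{\mu_H}2\|y_j-y\|^2&\le\ip{\tfrac1\sigma(y_{j-1}-y_j)+Bx_{j-1}}{y_j-y}+2\delta .
\end{align*}
Sum these inequalities and add $\ip{Bx_{j-1}}{y}-\ip{Bx}{y_j}$ to both sides. The choice of $J$ gives $\lambda\sigma\|B\|^2\le\phi$, so the terms with $B$ on the right add up to
\[
\ip{B(x_{j-1}-x_j)}{y_j-y_{j-1}}\le\frac{\phi}{2\lambda}\|x_j-x_{j-1}\|^2+\frac1{2\sigma}\|y_j-y_{j-1}\|^2 .
\]
By \eqref{id1}, the whole right side is then at most
\[
\frac1{2\lambda}\Big(\|z_j-x\|^2-\|x_j-x\|^2+(\phi-1)\|z_j-x_j\|^2\Big)
+\frac1{2\sigma}\Big(\|y_{j-1}-y\|^2-\|y_j-y\|^2\Big)+6\delta .
\]
By \eqref{id2},
\[
\|z_j-x\|^2-\|x_j-x\|^2=\frac{\phi}{\phi-1}\Big(\|z_j-x\|^2-\|z_{j+1}-x\|^2\Big)-\frac1\phi\|z_j-x_j\|^2 ,
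\]
and $\phi-1-1/\phi\le0$. With $V_j=\frac J{2a}\|(z_{j+1},y_j)-w\|_M^2$ and the values of $\lambda$ and $\sigma$, we obtain
\begin{multline}\label{gstep}
L_k(x_{j-1},y)-L_k(x,y_j)+\tfrac{\mu_F}2\big(\|x_j-x\|^2+\|x_j-x_{j-1}\|^2\big)+\tfrac{\mu_H}2\|y_j-y\|^2\\
\le V_{j-1}-V_j+6\delta .
\end{multline}

\emph{Step 2: averaging.} Multiply \eqref{gstep} by $a/J$, sum over $j$ and use convexity:
\begin{multline*}
a\big[L_k(u_x,y)-L_k(x,u_y)\big]+\tfrac12\|\hat u-w\|^2_{M+a\Gamma/2}+\tfrac12\|\hat u-u\|_M^2\\
\le\tfrac12\|w^k-w\|_M^2-\tfrac12\|\zeta-w\|_M^2+6a\delta .
\end{multline*}
Apart from a constant and its two squared norms, $L_k$ equals $L(x,y)-\ip{E(x-x^k)}{y-y^k}$. Since $\ip{e}{\Delta}=0$, it follows that
\[
a\big[L_k(u_x,y)-L_k(x,u_y)\big]=aG(u,w)+a\ip{e}{w-u}+\tfrac12\|\Delta\|_M^2-\tfrac12\|w^k-w\|_M^2 .
\]
Therefore
\begin{equation}\label{withq}
aG(u,w)+q(w)\le\|w^k-w\|_M^2+6a\delta,
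\end{equation}
where $q$ is the quadratic function on $X\times Y$ given by
\[
q(w)=\tfrac12\|\Delta\|_M^2+a\ip{e}{w-u}+\tfrac12\|\hat u-w\|^2_{M+a\Gamma/2}+\tfrac12\|\hat u-u\|_M^2+\tfrac12\|\zeta-w\|_M^2 .
\]

\emph{Step 3: the test.} By \eqref{test},
\[
a^2\|e\|^2_{M^{-1}}=\tau^2\big(\beta\|E^*\Delta_y\|^2+\alpha\|E\Delta_x\|^2\big)\le\tfrac14\|\Delta\|_M^2 .
\]
Hence $a\ip{e}{w-u}\ge-\frac14\|\Delta\|_M^2-\frac14\|w-u\|_M^2$. Also $\frac12\|\hat u-w\|_M^2+\frac12\|\hat u-u\|_M^2\ge\frac14\|w-u\|_M^2$. Thus $q\ge\frac14\|\Delta\|_M^2$ on all of $X\times Y$. The Hessian of $q$ is $2M_{k+1}$ and its minimizer is the point \eqref{update}, so
\[
q(w)\ge\|w^{k+1}-w\|^2_{M_{k+1}}+\tfrac14\|\Delta\|_M^2 .
\]
Inserting this in \eqref{withq} proves \eqref{one}. Rejected trials change neither $w^k$ nor $M_k$, so \eqref{sum} follows by summation and the convexity of $G(\cdot,w)$.
\end{proof}

\subsection{Convex case}

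In this subsection $\gamma_f=\gamma_g=0$, so that $M_k=M_0$. We first record the convergence of the iterates.

\begin{theorem}
If $\sum_k\tau_k\delta_k<\infty$, then $\{w^k\}$ converges to a saddle point of \eqref{P}.
\end{theorem}
\begin{proof}
By Lemma \ref{count}, at most $\operatorname{rank}A$ trials are rejected. Hence $a_k\to\infty$. Taking a saddle point for $w$ in \eqref{one} shows that $\Delta^k\to0$ and that $\|w^k-w\|_{M_0}$ converges for every saddle point $w$. For any fixed $w\in\mathcal D$, the right side of \eqref{one} is now bounded, so $\limsup_kG(u^k,w)\le0$. By lower semicontinuity, every cluster point $w^\infty$ of $\{w^k\}$ satisfies $G(w^\infty,w)\le0$ on $\mathcal D$ and is a saddle point. Then $\|w^k-w^\infty\|_{M_0}$ converges, and its limit is zero.
\end{proof}

For the rates, we take $\alpha_0=R_x^{-2}$ and $\beta_0=R_y^{-2}$. For any $\gamma_f$ and $\gamma_g$, \eqref{sum} then gives
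\begin{equation}\label{gap}
\Gap(W^N)\le\frac2{S_N}+6\bar\delta_N .
\end{equation}
Let $N_\varepsilon$ be the first $N$ with $S_N\ge4/\varepsilon$. This stopping time is observable, and $\Gap(W^{N_\varepsilon})\le\varepsilon$ whenever $\delta_k\le\varepsilon/12$ for all $k$. In particular, a constant tolerance is enough.

\begin{theorem}\label{convex}
Let $\gamma_f=\gamma_g=0$, $\alpha_0=R_x^{-2}$ and $\beta_0=R_y^{-2}$.
\begin{enumerate}
\item[(i)] For every integer $r\ge1$ and every $N\ge N_r$,
\[
\Gap(W^N)\le\frac{R_xR_y}{r}\max\Big\{8s_{r+1},\ \frac{2^{2-r}}{\tau_0}\Big\}+6\bar\delta_N .
\]
\item[(ii)] With $\theta=\varepsilon/(R_xR_y)$,
\[
N_\varepsilon\le35\big(h(\theta)+1\big)+|\log_2(\tau_0\theta)| .
\]
\item[(iii)] If $\tau_0=1/\theta$, the first $N_\varepsilon$ trials use $O(1+h(\theta))$ products with $A$ and $A^*$ and at most
\[
105\big(h(\theta)+1\big)+\frac{58\|A\|}{\theta\sqrt{\phi-1}}=O\Big(1+\frac{\|A\|R_xR_y}{\varepsilon}\Big)
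\]
proximal steps, for fixed $\phi$.
\end{enumerate}
\end{theorem}
\begin{proof}
A $t$-long trial adds more than $t/(2R_xR_y)$ to $S_N$. Lemma \ref{steps}(ii) and \eqref{gap} give (i).

Let $h=h(\theta)$ and $t=1/(2(h+1)\theta)$. Each $t$-long trial adds more than $1/(4(h+1)\varepsilon)$ to $S_N$, so $P_N(t)\le16(h+1)$ for all $N\le N_\varepsilon$. Lemma \ref{steps}(iii) gives (ii).

Before the last trial, the accepted stepsizes sum to less than $4/\theta$. By \eqref{tausum}, the last stepsize is less than $\tau_0+4/\theta=5/\theta$. Hence all accepted stepsizes sum to less than $9/\theta$. Now (iii) follows from (ii), Lemma \ref{steps}(iv) and $h(\theta)\le\|A\|/\theta$.
\end{proof}

\subsection{Partially strongly convex case}

Now let $\gamma_f>0$ and $\gamma_g=0$. Only the recursion for $M_k$ and the bound \eqref{gap} are used below. Both are symmetric in the two variables, so the case $\gamma_f=0<\gamma_g$ is obtained by exchanging the subscripts.

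\begin{theorem}\label{partial}
Let $\gamma_f>0=\gamma_g$, $\alpha_0=R_x^{-2}$ and $\beta_0=R_y^{-2}$. With $\theta=\sqrt{\gamma_f\varepsilon}/R_y$,
\[
N_\varepsilon\le99\big(h(\theta)+1\big)+2\Big\lceil\log_2\log_2\Big(2+\frac{\gamma_fR_x^2}{\varepsilon}\Big)\Big\rceil+|\log_2(\tau_0\theta)| .
\]
\end{theorem}
\begin{proof}
Put $h=h(\theta)$, $t=1/(2(h+1)\theta)$, $\kappa=2+\gamma_fR_x^2/\varepsilon$ and $\ell=\lceil\log_2\log_2\kappa\rceil\ge1$. Define
\[
b=\frac{t\sqrt{\gamma_f}}{4R_y}=\frac1{8(h+1)\sqrt\varepsilon},\qquad\rho_k=\frac{\sqrt{S_k}}b .
\]
The sequence $\{\rho_k\}$ is nondecreasing, and $S_k\ge4/\varepsilon$ is equivalent to $\rho_k\ge16(h+1)$. Since $\alpha_k=R_x^{-2}+\gamma_fS_k/4$ and $\beta_k=R_y^{-2}$, a $t$-long trial has $a_k\ge b\sqrt{S_k}$ and $a_k\ge t/(2R_xR_y)$. For such a trial, therefore,
\begin{equation}\label{rho}
\rho_{k+1}^2\ge\rho_k^2+\rho_k
\qquad\text{and}\qquad
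\rho_{k+1}^2\ge\frac{16(h+1)\sqrt\varepsilon}{R_x\sqrt{\gamma_f}}\ge\frac1\kappa .
\end{equation}
By the second inequality, $\rho\ge\kappa^{-1/2}$ after one $t$-long trial. By the first, each further one replaces $\rho$ by at least $\sqrt\rho$. After $\ell$ of them, $\rho\ge\kappa^{-2^{-\ell}}\ge1/2$. From then on, each $t$-long trial increases $\rho$ by at least $1/3$, because $\rho^2+\rho\ge(\rho+1/3)^2$ for $\rho\ge1/3$. Thus $P_N(t)\le\ell+48(h+1)$ for all $N\le N_\varepsilon$, and Lemma \ref{steps}(iii) completes the proof.
\end{proof}

Here $h(\theta)$ counts the indices with $s_i^2R_y^2/(\gamma_fi^2)>\varepsilon$. The theorem thus corresponds to the accelerated rate $\|A\|^2R_y^2/(\gamma_fN^2)$, with $\|A\|$ replaced by a singular value whose index is proportional to $N$.

\subsection{Completely strongly convex case}

Finally, let $\gamma=\sqrt{\gamma_f\gamma_g}>0$ and choose $M_0=\Gamma$. Then $M_k=(1+S_k/4)\Gamma$ and $a_k=\gamma\tau_k(1+S_k/4)$. An accepted trial therefore multiplies $1+S_k/4$ by $1+\gamma\tau_k/4$. Taking $w=\bar w$ in \eqref{sum}, we get a bound for the last iterate:
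\begin{equation}\label{dist}
\|w^N-\bar w\|_\Gamma^2\le\frac{\|w^0-\bar w\|_\Gamma^2}{1+S_N/4}+24\bar\delta_N .
\end{equation}

\begin{theorem}\label{complete}
Let $\gamma>0$, $M_0=\Gamma$ and $\delta_k\le\delta$ for all $k$.
\begin{enumerate}
\item[(i)] For every integer $r\ge1$ and every $N\ge N_r$,
\[
\|w^N-\bar w\|_\Gamma^2\le\Big(1+\frac{\gamma}{\max\{16s_{r+1},\,2^{3-r}/\tau_0\}}\Big)^{-r}\|w^0-\bar w\|_\Gamma^2+24\delta .
\]
\item[(ii)] Let $\varepsilon\in(0,1)$. For $K=1,2,4,\dots$, run $N=34K$ trials of Algorithm \ref{alg} from $w^0$ with $\tau_0=(\varepsilon^{-1/K}-1)/(2\gamma)$, and stop after the first run that ends with $1+S_N/4\ge1/\varepsilon$. This takes at most $136(\hat h(\gamma,\varepsilon)+1)$ trials in total, and the output satisfies
\[
\|w^N-\bar w\|_\Gamma^2\le\varepsilon\|w^0-\bar w\|_\Gamma^2+24\delta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
A $t$-long trial multiplies $1+S_k/4$ by at least $1+\gamma t/8$. So (i) follows from Lemma \ref{steps}(ii) and \eqref{dist}.

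For (ii), consider a run with $K>\hat h=\hat h(\gamma,\varepsilon)$, and let $t=\tau_0$. By \eqref{index}, $(1+\gamma/s_K)^K\ge1/\varepsilon$. This says that $s_K\le1/(2t)$, so $\nu(t)\le K-1$. By Lemma \ref{steps}(i), at least $16K$ of the $34K$ trials are $t$-long. Bernoulli's inequality gives
\[
1+S_N/4\ge(1+\gamma t/8)^{16K}\ge(1+2\gamma t)^K=1/\varepsilon .
\]
Hence the last run has $K\le2(\hat h+1)$, and the values of $K$ sum to at most $4(\hat h+1)$. The error bound is \eqref{dist}.
\end{proof}

\section{Lower bounds}\label{sec:low}

In this section $s_1\ge s_2\ge\dots\ge0$ is an arbitrary prescribed sequence, and $h$ and $\hat h$ are defined from it by \eqref{index}. A matrix of any size is \emph{admissible} if its $i$th singular value is at most $s_i$ for all $i$. The indices are monotone in the singular values, so the upper bounds of Section \ref{sec:alg} hold for every admissible matrix.

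A \emph{method} knows $f$, $g$ and the sequence $\{s_i\}$. It may compute without limit, but it learns about $A$ only through adaptively chosen products with $A$ or $A^*$. We take $w^0=0$. All hard instances have the form
\begin{equation}\label{hard}
A=\frac{s_d}2(I-U),\qquad U\in O(d).
\end{equation}
They are admissible, since $A$ has size $d\times d$ and $\|A\|\le s_d$. The dimension $d$ will be only a constant multiple of the number of products.

\subsection{Convex and partially strongly convex cases}

We use the fact that products do not reveal the determinant of a Haar orthogonal matrix. Quantum versions of it are used for lower bounds in convex optimization in \cite{ACF}; see also \cite{C}. The conditioning argument below is the standard one, as in \cite[Theorem 3.1]{DEM}.

\begin{lemma}\label{det}
Let $U$ be Haar distributed on $O(d)$. The queries and answers of a deterministic procedure that makes at most $d-1$ products with $U$ or $U^*$ are independent of $\det U$.
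\end{lemma}
\begin{proof}
A product of either kind reveals one pair $(v,Uv)$. Let $V$ be the span of the first components revealed so far. Conditionally on the history, $U|_{V^\perp}$ is a uniformly distributed isometry onto $(UV)^\perp$. This follows by induction: the next query is determined by the history, it reveals the image of one fixed vector under this isometry or its inverse, and by invariance the remaining part is again uniform. At the end $V^\perp\ne\{0\}$. Multiplying $U$ on the right by a reflection that fixes $V$ pointwise preserves the conditional law and changes the sign of $\det U$.
\end{proof}

\begin{lemma}\label{haar}
Let $d\ge4$ be even, let $U$ be Haar distributed on $O(d)$, let $R>0$, and put
\[
C=\big\{x\in\mathbb R^d:\ \|x\|\le R,\ \ip{e_1}{x}=R/(10\sqrt d)\big\},
\]
where $e_1$ is the first coordinate vector.
\begin{enumerate}
\item[(i)] Given $\det U=-1$, with probability at least $0.9$ some $x\in C$ satisfies $Ux=x$.
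\item[(ii)] Given $\det U=1$, with probability at least $0.8$ all $x\in C$ satisfy $\|(I-U)x\|\ge R/(50d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both conditional laws are invariant under orthogonal conjugation.

(i) Since $d$ is even and $\det U=-1$, the number $1$ is an eigenvalue of $U$. Choose $\xi$ uniformly among the unit vectors of this eigenspace. By invariance, $\xi$ is uniform on the unit sphere of $\mathbb R^d$. Its first coordinate $\xi_1$ has density at most $\sqrt{d/(2\pi)}$, so $|\xi_1|\ge1/(10\sqrt d)$ with probability at least $0.9$. In that event a multiple of $\xi$ lies in $C$.

(ii) Write the eigenvalues of $U$ as $e^{\pm\mathrm i\omega_j}$ with $\omega_j\in[0,\pi]$, $1\le j\le d/2$. For Haar measure on $SO(d)$, the expected number of $\omega_j$ in a Borel subset of $[0,\pi]$ is the integral over that set of
\[
\frac1\pi\Big(1+2\sum_{l=1}^{d/2-1}\cos^2(l\omega)\Big)\le\frac d\pi ;
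\]
see \cite[Chapter 3]{Me}. Let $\omega_*=\pi/(10d)$. The event $\Omega=\{\min_j\omega_j\ge\omega_*\}$ has probability at least $0.9$. On $\Omega$, put $p=(I-U^*)^{-1}e_1$. By invariance under conjugation,
\[
\mathbb E\big[\|p\|^2\mathbf 1_\Omega\big]
=\frac1d\,\mathbb E\Big[\mathbf 1_\Omega\sum_j\frac1{2\sin^2(\omega_j/2)}\Big]
\le\frac1\pi\int_{\omega_*}^\pi\frac{\mathrm d\omega}{2\sin^2(\omega/2)}
=\frac{\cot(\omega_*/2)}\pi\le\frac{20d}{\pi^2}.
\]
By Markov's inequality, with probability at least $0.8$ the event $\Omega$ occurs and $\|p\|\le5\sqrt d$. Then every $x\in C$ satisfies
\[
\frac{R}{10\sqrt d}=\ip{p}{(I-U)x}\le5\sqrt d\,\|(I-U)x\|.\qedhere
\]
\end{proof}

\begin{theorem}\label{lower1}
Let $R_x,R_y,\varepsilon>0$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\gamma_f=0$ and $\theta=\varepsilon/(R_xR_y)$;
\item[(b)] $\gamma_f\ge\varepsilon/R_x^2$ and $\theta=\sqrt{\gamma_f\varepsilon}/R_y$.
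\end{enumerate}
If $h(\theta)\ge600$, there are a $\gamma_f$-strongly convex $f$ and a convex $g$, with domains in the balls of radii $R_x$ and $R_y$ about the origin, that have the following property. For every randomized method using at most $h(\theta)/150-4$ products, there is an admissible $A$ on which its output $u$ has $\Gap(u)>\varepsilon$ with probability at least $0.7$.
\end{theorem}
\begin{proof}
Let $R=R_x$ in case (a) and $R=\sqrt{\varepsilon/\gamma_f}$ in case (b). In both cases $R\le R_x$, $RR_y\theta=\varepsilon$ and $\gamma_fR^2\le\varepsilon$. Put $h=h(\theta)$, and let $d\ge4$ be the largest even integer not exceeding $h/150$. Then the method uses at most $d-2$ products, and
\[
s_d\ge s_h>h\theta\ge150d\theta .
\]
Let $f$ be $\frac{\gamma_f}2\|x\|^2$ plus the indicator function of the set $C$ in Lemma \ref{haar}. Let $g$ be the indicator function of the ball of radius $R_y$, and take $A$ as in \eqref{hard} with $U$ Haar distributed. With $\Phi(x)=f(x)+R_y\|Ax\|$, weak duality gives $\Gap(u)\ge\Phi(u_x)-\min\Phi$.

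Let the method make the additional product $Au_x$, after which $\Phi(u_x)$ is known. Fix its random seed and apply Lemma \ref{det}. We find that $\Phi(u_x)$ has the same law given $\det U=1$ as given $\det U=-1$. By Lemma \ref{haar}(ii), under either condition
\[
\Phi(u_x)\ge\frac{s_dRR_y}{100d}>\frac{3\varepsilon}2
\]
with probability at least $0.8$. Given $\det U=-1$, Lemma \ref{haar}(i) shows that $\min\Phi\le\gamma_fR^2/2\le\varepsilon/2$ with probability at least $0.9$. Under this condition, therefore, $\Gap(u)>\varepsilon$ with probability at least $0.7$ over $U$ and the seed. The same bound then holds for at least one fixed $U$.
\end{proof}

\subsection{Completely strongly convex case}

Here we use a resisting oracle in the manner of Nemirovsky \cite{N}, with $U$ a cyclic shift.

\begin{theorem}\label{lower2}
Let $\gamma=\sqrt{\gamma_f\gamma_g}>0$ and $0<\varepsilon\le1/36$. For every deterministic method using $N\le\hat h(\gamma,\varepsilon)/64-1$ products, there are quadratic functions $f$ and $g$ with moduli $\gamma_f$ and $\gamma_g$ and an admissible $A$ for which the output $u$ satisfies $\|u-\bar w\|_\Gamma^2>\varepsilon\|w^0-\bar w\|_\Gamma^2$.
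\end{theorem}
\begin{proof}
A scaling $(x,y)\mapsto(cx,y/c)$ leaves $A$ unchanged, so we may assume $\gamma_f=\gamma_g=\gamma$. Let $d=8N+6$, and note that $8d\le\hat h=\hat h(\gamma,\varepsilon)$. In particular $s_d\ge s_{\hat h}>0$. Fix a unit vector $q_0\in\mathbb R^d$ and set
\[
f(x)=\tfrac\gamma2\|x\|^2-\ip{q_0}{x},\qquad g(y)=\tfrac\gamma2\|y\|^2 .
\]
Take $A$ as in \eqref{hard} with $Uq_i=q_{i+1}$, where the orthonormal basis $\{q_i\}$, indexed modulo $d$, is built during the run.

Suppose that $j$ products have been answered and that $q_i$ is fixed for $|i|\le2j$. Given the next query $v$, choose $q_{2j+1}$ so that $v\in\spn\{q_{-2j},\dots,q_{2j+1}\}$. Then choose $q_{-2j-1}$ and $q_{\pm(2j+2)}$ subject only to orthonormality. This determines $Av$ and $A^*v$. After $N$ products, choose $q_{2N+1}$ in the same way for the output $u_x$, and complete the basis. Then $u_x$ lies in the span of the $q_i$ with $i\in\mathcal I=\{-2N-1,\dots,2N+1\}$, a set of $d/2$ consecutive indices.

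The saddle point satisfies $(\gamma^2I+A^*A)\bar x=\gamma q_0$ and $\gamma\bar y=A\bar x$. Define $\rho\in(0,1)$ by $(1-\rho)/\sqrt\rho=2\gamma/s_d$. Then
\[
\gamma^2I+A^*A=\frac{s_d^2}4\big((\rho+\rho^{-1})I-U-U^*\big),
\]
and substitution shows that the coordinates of $\bar x$ in the basis $\{q_i\}$ are $\bar x_i=c'(\rho^i+\rho^{d-i})$ for $0\le i\le d$, with some $c'>0$. In particular $\bar x_{i\pm1}\ge\rho\bar x_i>0$ for all $i$. Hence
\[
|\bar y_i|=\frac{s_d}{2\gamma}|\bar x_i-\bar x_{i-1}|\le\sqrt\rho\,\max\{\bar x_i,\bar x_{i-1}\},
\]
which gives $\|\bar w\|^2\le3\|\bar x\|^2$. The shift by $d/2$ maps $\mathcal I$ onto its complement, and $\bar x_{i+d/2}^2\ge\rho^d\bar x_i^2$. Therefore
\[
\|u-\bar w\|^2\ge\sum_{i\notin\mathcal I}\bar x_i^2\ge\frac{\rho^d}2\|\bar x\|^2\ge\frac{\rho^d}6\|\bar w\|^2 .
\]
Finally, $\rho^{-1/2}=\sqrt\rho+2\gamma/s_d\le(1+\gamma/s_d)^2$, so
\[
\rho^d\ge(1+\gamma/s_d)^{-4d}\ge(1+\gamma/s_{\hat h})^{-\hat h/2}>\sqrt\varepsilon\ge6\varepsilon .\qedhere
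\]
\end{proof}

\section{Conclusions}\label{sec:con}

A golden ratio linesearch that keeps two directions from each rejected trial fails at most once per large singular value. With the stated choices of $\tau_0$, the resulting method has the optimal order of products with $A$ and $A^*$ for every sequence of bounds on the singular values. This order is $1+h(\varepsilon/(R_xR_y))$ in the convex case, among all randomized methods. It is $1+\hat h(\sqrt{\gamma_f\gamma_g},\varepsilon)$ in the completely strongly convex case, among deterministic methods and for $\varepsilon\le1/36$. In the partially strongly convex case, for $\varepsilon\le\gamma_fR_x^2$, the bounds differ by an additive term $\log\log(2+\gamma_fR_x^2/\varepsilon)$, and we do not know whether it is necessary.

The saving is in products with $A$. The method stores a low-rank model and applies it in every inner step, so it is meant for problems in which those products dominate the cost. We have shown that the number of proximal steps keeps its classical order only in the convex case. The corresponding question in the other two cases, the effect of limiting the memory, and the numerical behaviour of the method remain to be studied.

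\end{document}
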